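# Conjugate Residuals to a Prescribed Backward Error: A Sharp Step Count for Constrained Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Luenberger's method of conjugate residuals [1] solves

$$Ax=b \tag{1.1}$$

for any real symmetric nonsingular matrix $A$ of order $n$. It uses one matrix–vector product per step and a fixed number of stored vectors, and the main theorem of [1] states that at most $n$ steps are needed. The same iterates are produced by MINRES [2]. The motivating problem is:

Minimize

$$(u,Qu)-2(c,u)\quad\text{subject to}\quad Bu=d, \tag{1.2}$$

with $Q$ symmetric and positive definite. Its optimality conditions are (1.1) with

$$A=\begin{bmatrix}Q&B^t\\B&0\end{bmatrix},\qquad x=\begin{bmatrix}u\\ \lambda\end{bmatrix},\qquad b=\begin{bmatrix}c\\ d\end{bmatrix}. \tag{1.3}$$

For large problems the bound $n$ says little, and bounds involving the condition number deteriorate as the constraints approach linear dependence. One may ask instead for a vector satisfying

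$$\|b-Ax\|\le\delta\|x\|. \tag{1.4}$$

For $b\ne0$ this holds exactly when $(A+\Delta)x=b$ for some symmetric $\Delta$ with $\|\Delta\|\le\delta$ [3], [4].

Minimizing this backward error over Krylov subspaces goes back to Kasenally [5]. Dereziński, Nakatsukasa and Rebrova [6] proved that $O(\sqrt{\|A\|/\delta})$ products suffice for semidefinite $A$. For arbitrary symmetric $A$, Dereziński, Mahoney, Meyer and Musco [7] obtained the bound $5\|A\|/\delta$ and a lower bound of the same order. Chen et al. [8] found the optimal order for normal matrices whose eigenvalues avoid a sector, a class that includes semidefinite matrices. These results determine the cost up to constant factors.

With a positive lower bound on $Q$, the eigenvalues of (1.3) can approach zero from one side only. We therefore assume that the spectrum of $A$ lies in a set $S$ that is a finite union of disjoint compact intervals of positive length, *one of which has $0$ as an endpoint*. Let $g_S$ be the Green's function of the complement of $S$ with pole at infinity, and put

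$$\kappa=\lim_{t\to0,\ t\in\mathbb R\setminus S}\frac{g_S(t)}{\sqrt{|t|}},\qquad \varpi=2\int_0^1\frac{ds}{\sqrt{1-s^4}}=2.62205\ldots .$$

In this paper we extend the conjugate residual method, keeping one product per step and fixed storage, so that it attains (1.4) within $\min\{n,N(\delta)\}$ steps, where

$$N(\delta)=\frac{\varpi}{\kappa\sqrt\delta}+O(1)\qquad(\delta\to0). \tag{1.5}$$

The method needs no knowledge of $S$. Yet for small $\delta$ and unrestricted dimension, no algorithm based on matrix–vector products can save more than one product in the worst case over these matrices, even if it is randomized and knows $S$.

The exponent in (1.5) could also be obtained by applying [6] to $A(A-sI)$, with $s$ in the gap next to $0$. The new points are the count to within a bounded additive term and the optimality to within one product. To our knowledge they are new even for semidefinite matrices, for which we also give an exact formula. Arithmetic is exact throughout, and constants in $O(\cdot)$ depend only on $S$.

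**2. The method of conjugate residuals with a tolerance.** Let $A$ be symmetric, $b\neq0$ and $\delta\ge0$. Square brackets denote linear span, and $K_k=[b,Ab,\dots,A^{k-1}b]$. Put

$$\langle x,y\rangle=(Ax,Ay)-\delta^2(x,y),$$

$$E(x)=\|Ax-b\|^2-\delta^2\|x\|^2=\|b\|^2-2(b,Ax)+\langle x,x\rangle .$$

The form $\langle\cdot,\cdot\rangle$ may be indefinite, but it satisfies $\langle Ax,y\rangle=\langle x,Ay\rangle$.

DEFINITION. A vector $x$ is *acceptable* if $E(x)\le0$. Two vectors are *conjugate* if $\langle x,y\rangle=0$.

The scheme below applies to this form the three-term recurrence that [1] uses at singular residuals. Its exit along a direction of nonpositive curvature resembles that of Steihaug [9], and its planar step resembles that of [10].

*Scheme.* Set $x_1=0$, $p_0=0$, $p_1=b$. At step $k$ form $\tau_k=\langle p_k,p_k\rangle$ and $s_k=(b,Ap_k)$.

*Case 1.* $\tau_k>0$. Set

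$$x_{k+1}=x_k+\frac{s_k}{\tau_k}p_k,\qquad E(x_{k+1})=E(x_k)-\frac{s_k^2}{\tau_k}. \tag{2.1}$$

Stop if $x_{k+1}$ is acceptable. Otherwise continue with

$$p_{k+1}=Ap_k-\gamma_kp_k-\beta_kp_{k-1},\qquad \gamma_k=\frac{\langle Ap_k,p_k\rangle}{\tau_k},\quad \beta_k=\frac{\tau_k}{\tau_{k-1}}\quad(\beta_1=0). \tag{2.2}$$

*Case 2.* $\tau_k\le0$, and $\tau_k,s_k$ are not both zero. Stop with $x_k+\alpha p_k$, where $\alpha$ is a real root of $E(x_k)-2s_k\alpha+\tau_k\alpha^2$.

*Case 3.* $\tau_k=s_k=0$. As step $k+1$, examine the quadratic $E$ on the plane $x_k+[p_k,Ap_k]$, and stop at an acceptable point if there is one. Otherwise, as step $k+2$, put $w=(A^2-\delta^2I)p_k$ and stop with

$$w-\frac{E(w)}{2\|w\|^2}\,p_k .$$

THEOREM 1. *Suppose that $\delta>0$ or that $A$ is nonsingular. The scheme stops with an acceptable vector, and the number of steps is the least $k$ for which $K_k$ contains such a vector. This number is at most $n$.*

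*Proof.* A Krylov subspace that is invariant under $A$ contains an acceptable vector. Indeed, it contains either a solution of (1.1) or a nonzero null vector of $A$. In the latter event $\delta>0$, and a large multiple of that vector is acceptable. In particular $K_n$ contains an acceptable vector.

Suppose that the first $k-1$ steps were of Case 1 and did not stop. By induction, $p_1,\dots,p_k$ span $K_k$ and are mutually conjugate. The induction uses the identity $\langle Ap_j,p_i\rangle=\langle p_j,Ap_i\rangle$, whose right side is $0$ for $i<j-1$ and $\tau_j$ for $i=j-1$.

Thus the form is positive definite on $K_{k-1}$, and (2.1) gives $\langle x_k,v\rangle=(b,Av)$ for $v\in K_{k-1}$. If $y$ is conjugate to $K_{k-1}$, it follows that

$$E(x_k+y+v)=E(x_k+y)+\langle v,v\rangle\ge E(x_k+y). \tag{2.3}$$

Hence $K_k$ contains an acceptable vector if and only if the line $x_k+[p_k]$ does. On this line $E=E(x_k)-2s_k\alpha+\tau_k\alpha^2$, with $E(x_k)>0$. This settles Cases 1 and 2.

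In Case 3 the line has no acceptable point, and $p_k$ is conjugate to all of $K_k$. Therefore $Ap_k$ is conjugate to $K_{k-1}$. By (2.3), $K_{k+1}$ contains an acceptable vector if and only if the plane does. If it does not, then $K_{k+1}$ is not invariant, so $w\ne0$. Finally $E(w+\alpha p_k)=E(w)+2\alpha\|w\|^2$, so the last step gives an acceptable vector in $K_{k+2}$. ∎

For $\delta=0$ only Case 1 occurs, and the iterates are those of [1] started at zero. Theorem 1 then reduces to the $n$-step theorem.

**3. Computational requirements.** The first step needs the product $Ab$. Suppose that $b$, $x_{k+1}$, $p_{k-1}$, $p_k$, $Ap_{k-1}$ and $Ap_k$ are stored. The single product $A(Ap_k)$ then gives $\gamma_k$, $p_{k+1}$ and

$$Ap_{k+1}=A^2p_k-\gamma_kAp_k-\beta_kAp_{k-1}.$$

In Case 3 the same product determines $E$ on the plane, since $x_k$ is conjugate to $p_k$ and $Ap_k$. The last step needs only $Aw$. Thus each step costs one product and $O(n)$ other operations, and the number of stored vectors is fixed.

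**4. An approximation problem.** Replacing $A$ by $-A$ if necessary, we assume in §§4–5 that $0$ is a left endpoint. Fix $\rho>0$ with $S\cap(-\rho,\rho]=[0,\rho]$.

DEFINITION. With $\varphi$ ranging over real polynomials of degree less than $k$ having no zero on $S$, put

$$\varepsilon_k=\inf_\varphi\max_{t\in S}\Big|t-\frac1{\varphi(t)}\Big|,\qquad N(\delta)=\min\{k\ge1:\varepsilon_k\le\delta\}.$$

Approximation by reciprocals of polynomials was studied by Levin and Saff [11], and it was used in [6] to bound the backward error from above. We shall show that for large $k$ it gives the exact worst case.

Approximating $1/(t+\eta)$ uniformly on $S$, for small $\eta>0$, shows that $\varepsilon_k\to0$. If $\varepsilon_k<\rho$, a minimizing sequence is bounded on an interval ending at $\rho$, and so has a convergent subsequence. The limit satisfies $|1-t\varphi|\le\varepsilon_k|\varphi|$ on $S$, and therefore has no zero there. Thus the infimum is attained, and evaluation at $t=0$ shows that $\varepsilon_k>0$.

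Fix such a $k$ and a best $\varphi$, and write

$$\varepsilon=\varepsilon_k,\qquad T=S\setminus[0,\varepsilon),\qquad Z(t)=\frac{t-(t^2-\varepsilon^2)\varphi(t)}{\varepsilon}.$$

Then $Z(\pm\varepsilon)=\pm1$. Let $m$ be the degree of $Z$, let $F=\{z\in\mathbb C:Z(z)\in[-1,1]\}$, and let $\nu$ be the number of intervals of $S$.

THEOREM 2. *If $\varepsilon_k<\rho$, the following statements hold.*

(a) *The degree $m$ is $k$ or $k+1$. The set $F$ is the closure of the union of $m$ disjoint open real intervals, called bands, each mapped monotonically onto $(-1,1)$ by $Z$.*

(b) *$Z(0)=1$, and there are $t_1,\dots,t_k\in T\setminus\{\varepsilon\}$ such that $Z$ is alternately $1$ and $-1$ on $\{0,t_1,\dots,t_k\}$, taken in order along the line. Each component of the complement of this set in $\mathbb R$ contains at most one band.*

(c) *$T\subset F$ and $F\cap(-\rho,\rho]=[-\varepsilon,0]\cup[\varepsilon,\rho]$.*

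(d) *At most $\nu+1$ bands are not contained in $T$.*

*Proof.* The error $e=t-1/\varphi$ takes the values $\pm\varepsilon$ with alternating signs at $k+1$ points of $S$, which we call nodes. Otherwise some polynomial $\psi$ of degree less than $k$ would have the sign of $e$ at every extreme point. Replacing $\varphi$ by $\varphi-s\psi$ changes $e$ by $-s\psi/\varphi^2+O(s^2)$, and would reduce its maximum modulus for small $s>0$.

Since $\varepsilon<\rho$, the polynomial $\varphi$ is negative on the negative part of $S$ and positive on the rest. The identities

$$\varepsilon(Z-1)=-(t-\varepsilon)(\varepsilon+e)\varphi,\qquad \varepsilon(Z+1)=(t+\varepsilon)(\varepsilon-e)\varphi \tag{4.1}$$

show that $|Z|\le1$ on $T$, that $Z\ge1$ on $[0,\varepsilon]$, and that $Z=-e/\varepsilon$ at the nodes.

To prove (a), let $-1<y<1$. The polynomial $Z-y$ has at least $k$ real zeros and degree at most $k+1$, so all its zeros are real. Hence $(\log|Z-y|)''<0$ away from those zeros. At a real critical point this reads $Z''/(Z-y)<0$. Letting $y$ vary, we obtain

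$$|Z|\ge1\quad\text{and}\quad ZZ''<0\qquad\text{at every real critical point.} \tag{4.2}$$

Each $y\in(-1,1)$ therefore has $m$ simple real preimages, which gives (a).

To prove (b), note that an odd number of bands lies between two consecutive nodes. There are at most $k+1$ bands, so this number is one, and at most one band lies outside the span of the nodes.

On $[0,\varepsilon]$ we have $e<\varepsilon$, so a node there has $e=-\varepsilon$ and $Z=1$. A node in $(0,\varepsilon)$ would be a positive local minimum of $Z$, contrary to (4.2). A node at $\varepsilon$ would be a critical point by (4.1), hence a strict local maximum by (4.2), contrary to $Z\ge1$ on $[0,\varepsilon]$. Now one band lies in $(-\varepsilon,0)$ and another begins at $\varepsilon$. A node must separate them, and it can only be $0$.

To prove (c), observe that by (b) the band lying in $(-\varepsilon,0)$, say $(a_1,a_2)$, is the only one that meets $(-\rho,0)$. Thus $Z\le-1$ on $(-\rho,a_1]$ and $Z\ge1$ on $[a_2,\varepsilon]$. By (4.2) these inequalities are strict in the interiors. Since $Z(-\varepsilon)=-1$ and $Z(0)=1$, we get $a_1=-\varepsilon$ and $a_2=0$, and (c) follows.

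Finally, at least $k-\nu$ pairs of consecutive nodes lie in a common interval of $T$. Each pair encloses a band, which proves (d). ∎

We next compare the Green's functions of $F$ and $S$, a device used for Chebyshev polynomials in [12]. Three standard facts are needed; see [12], [13]. First, $g_F=m^{-1}\log|Z+\sqrt{Z^2-1}|$, so that

$$G:=2\frac{\partial g_F}{\partial z}=\frac{Z'}{m\sqrt{Z^2-1}}.$$

Second, the equilibrium measure of $F$ is $d\omega_F=|G|\,dt/\pi$, and gives mass $1/m$ to each band. Third, if $g_T(z,t)$ denotes the Green's function of the complement of $T$ with pole at $t$, the Poisson–Jensen formula gives

$$g_T(z)-g_F(z)=\int_{F\setminus T}g_T(z,t)\,d\omega_F(t). \tag{4.3}$$

THEOREM 3. *The limit $\kappa$ exists and is positive, and*

$$\frac{\varpi}{\kappa\sqrt{\varepsilon_k}}=k+O(1).$$

*Proof.* The function $g_S(-\zeta^2)$ is positive and harmonic in the half disc $\operatorname{Re}\zeta>0$, $|\zeta|<\sqrt\rho$. It vanishes on the diameter and is symmetric about the real axis. By reflection and Hopf's lemma it equals $\operatorname{Re}(\kappa\zeta+\kappa_3\zeta^3+\cdots)$, with real coefficients, odd powers and $\kappa>0$. Consequently

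$$H_S(z)=2z\sqrt{-z}\;\frac{\partial g_S}{\partial z}=-\frac\kappa2z+O(z^2)$$

is analytic for $|z|<\rho$.

Let $k$ be so large that $\varepsilon\le\rho/200$, and put $\eta=1/k+\sqrt\varepsilon$. The maximum principle gives

$$0\le g_T-g_S\le\max_{[0,\varepsilon]}g_T\le g_{[\varepsilon,\rho]}(0)=O(\sqrt\varepsilon).$$

Let $z$ lie in the annulus $\rho/4\le|z|\le3\rho/4$, and let $t\in F\setminus T$. Then $|z-t|\ge\rho/8$ by Theorem 2(c), so $g_T(z,t)\le g_{[\rho/2,\rho]}(z,t)=O(1)$. By Theorem 2(d), the integral (4.3) is $O(1/k)$. Thus $g_F-g_S=O(\eta)$ on the annulus.

This difference is harmonic in the annulus slit along the positive axis, and vanishes on the slit. By reflection from either side and the interior gradient estimate, its gradient is $O(\eta)$ on $|z|=\rho/2$.

Now put

$$H(z)=z\sqrt{-z}\,\sqrt{1-\varepsilon^2/z^2}\;G(z).$$

In the disc $|z|<\rho$, both $G$ and its multiplier are analytic off $[-\varepsilon,0]\cup[\varepsilon,\rho)$, and both change sign across these slits. Their product is bounded near $0$ and $\pm\varepsilon$. Hence $H$ is analytic in the whole disc.

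We have $H-H_S=O(\eta)$ on $|z|=\rho/2$. Cauchy's estimate therefore gives $H'(t)=-\kappa/2+O(\eta)$ for $|t|\le49\varepsilon$. Also $H(\xi)=0$ at a critical point $\xi\in(0,\varepsilon)$ of $Z$, which exists by Rolle's theorem. Thus, for real $|t|\le49\varepsilon$,

$$H(t)=-\frac\kappa2(t-\xi)(1+O(\eta)),\qquad |G(t)|=\frac{|H(t)|}{\sqrt{|t(t^2-\varepsilon^2)|}}. \tag{4.4}$$

Since $g_F(0)=g_F(\varepsilon)=0$, the integral of $G$ over $(0,\varepsilon)$ vanishes. By (4.4),

$$\int_0^\varepsilon\frac{(t-\xi)\,dt}{\sqrt{t(\varepsilon^2-t^2)}}=O(\eta\sqrt\varepsilon).$$

Since $(-\varepsilon,0)$ is a band, it follows that

$$\frac\pi m=(1+O(\eta))\,\frac\kappa2\int_0^\varepsilon\frac{(t+\xi)\,dt}{\sqrt{t(\varepsilon^2-t^2)}}=(1+O(\eta))\,\kappa\sqrt\varepsilon\int_0^1\sqrt{\frac{s}{1-s^2}}\,ds .$$

The last integral is a beta integral equal to $\pi/\varpi$. Hence $m\kappa\sqrt\varepsilon=\varpi(1+O(\eta))$. As $\eta\to0$, this first gives $\eta=O(1/k)$ and then the theorem. ∎

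**5. The number of steps.** A best uniform approximation need not describe the worst case of an algorithm that adapts its polynomial to the data. For $S=[-1,1]$ it does not [7]. The next theorem shows that it does when $0$ is an endpoint and $k$ is large.

THEOREM 4. *Let $k$ be sufficiently large, or let $S=[0,L]$ and $k\ge1$. For each $\delta\in[0,\varepsilon_k)$ there is a probability measure $\mu$ on $k+1$ points of $S\setminus\{0\}$ such that*

$$\Gamma(a,\psi)=\int\big[(a-t\psi(t))^2-\delta^2\psi(t)^2\big]\,d\mu(t)$$

*is a positive definite quadratic form in the real number $a$ and the real polynomial $\psi$ of degree less than $k$.*

*Proof.* We keep the notation of §4. If $S=[0,L]$ we take $\rho=L$. Then $\varepsilon_1=L/2$, so Theorem 2 applies for every $k$.

For a polynomial $Y$ of degree at most $k+1$, Lagrange interpolation gives

$$Y(0)=l_+Y(\varepsilon)+l_-Y(-\varepsilon)+\sum_jl_jY(t_j), \tag{5.1}$$

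$$l_\pm=\frac12\prod_j\frac{t_j}{t_j\mp\varepsilon},\qquad l_j=-\frac{\varepsilon^2}{t_j^2-\varepsilon^2}\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$

The last product has one negative factor for each node strictly between $0$ and $t_j$. By Theorem 2(b), $l_j$ has the sign of $Z(t_j)$. Taking $Y=Z$, we find

$$1=(l_+-l_-)+\sum_j|l_j|. \tag{5.2}$$

We claim that $l_+>l_-$, or equivalently that

$$\sum_j\log\frac{t_j+\varepsilon}{t_j-\varepsilon}>0. \tag{5.3}$$

Every positive node contributes a positive term, which settles the case $S=[0,L]$. In general, the negative nodes contribute at least $-2k\varepsilon/(\rho-\varepsilon)$, and this tends to zero by Theorem 3.

For large $k$, (4.4) gives $|G(t)|\ge\kappa/(8\sqrt t)$ on $[2\varepsilon,49\varepsilon]$. Since $m\kappa\sqrt\varepsilon\to\varpi$ and $(7-\sqrt2)\varpi/4>\pi$, this interval has $\omega_F$-measure greater than $1/m$ for large $k$. It therefore meets two bands and contains a node. That node contributes at least $\log(50/48)$, which proves (5.3).

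Given $a$ and $\psi$, put

$$Y=\frac{at-(t^2-\varepsilon^2)\psi}{\varepsilon},\qquad f=(a-t\psi)^2-\varepsilon^2\psi^2 .$$

Then $Y(\pm\varepsilon)=\pm a$, and expansion gives

$$\varepsilon^2(Y^2-a^2)=(t^2-\varepsilon^2)f. \tag{5.4}$$

By (5.1)–(5.3), $Y(0)$ is a convex combination of $a$ and the numbers $Z(t_j)Y(t_j)$. Convexity of the square yields

$$Y(0)^2-a^2\le\sum_j|l_j|\,\big(Y(t_j)^2-a^2\big).$$

In view of (5.4), this says

$$\varepsilon^2f(0)+\sum_j|l_j|(t_j^2-\varepsilon^2)f(t_j)\ge0.$$

Let $\mu$ have masses proportional to these positive coefficients. Then $\Gamma(a,\psi)\ge(\varepsilon^2-\delta^2)\int\psi^2d\mu$, which is positive for $\psi\ne0$, and $\Gamma(a,0)=a^2$. Positive definiteness persists when the atom at $0$ is moved slightly to the right. ∎

We can now state the main result. By an *algorithm* we mean any measurable procedure, possibly randomized, that receives $b$ and learns about $A$ only through products $Av$ with vectors chosen adaptively. It may know $S$ and $\delta$, and its output is unrestricted.

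THEOREM 5. *Let $S$ be a finite union of disjoint compact intervals of positive length, one of which has $0$ as an endpoint. Consider symmetric matrices with spectrum in $S$, and vectors $b\ne0$. There is $\delta_0>0$ such that the following hold for $0<\delta<\delta_0$, with $N=N(\delta)$.*

(a) *The scheme of §2 attains (1.4) within $\min\{n,N\}$ steps. For some nonsingular $A$ and some $b$ it takes exactly $N$ steps.*

(b) *$N=\varpi/(\kappa\sqrt\delta)+O(1)$.*

(c) *Some algorithm always attains (1.4) with $N-1$ products.*

(d) *Let $\eta>0$ and let $n$ be sufficiently large. For every algorithm using at most $N-2$ products there is a nonsingular problem of order $n$ on which it attains (1.4) with probability at most $\eta$.*

*Proof.* Choose $\delta_0\le\rho$ so that Theorem 4 applies to $k=N-1\ge1$ whenever $\delta<\delta_0$. We have $\varepsilon_N\le\delta<\varepsilon_k$, so (b) follows from Theorem 3.

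A best $\varphi$ of degree less than $N$ satisfies $|1-t\varphi|\le\delta|\varphi|$ on $S$. Hence $\varphi(A)b\in K_N$ is acceptable. This proves (c) and, by Theorem 1, the bound in (a).

Take $\mu$ from Theorem 4. Let $A$ be diagonal with the atoms of $\mu$ as entries, and let the components of $b$ be the square roots of their masses. Then $E(\psi(A)b)=\Gamma(1,\psi)>0$ whenever $\deg\psi<k$. Thus $K_{N-1}$ contains no acceptable vector, which completes (a).

To prove (d) we rotate at random, following the idea of the reductions to block Krylov methods in [14]–[16]. We give the argument in full because the count must be exact.

Let $D$ be diagonal of order $n$, with entries at the atoms of $\mu$ in proportions that tend to their masses as $n\to\infty$. Let $A=UDU^t$, where $U$ is uniformly distributed on the orthogonal group, and let $b$ be a fixed unit vector. Condition on the random choices of the algorithm. We may suppose that it makes exactly $k-1$ queries $v_1,\dots,v_{k-1}$. Call its output $v_k$.

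Put $z_0=b$ and $W_0=[z_0]$. For $l=1,\dots,k$ choose, by a fixed measurable rule, a unit vector $z_l\perp W_{l-1}$ with $v_l\in W_{l-1}+[z_l]$, and put

$$W_l=[A^iz_j:\ 0\le i,j\le l].$$

The vectors listed in $W_l$ determine $Av_l$, and hence the next query. The output has the form

$$v_k=\sum_{j=0}^k\psi_j(A)z_j,\qquad\deg\psi_j<k. \tag{5.5}$$

Write $y_l=U^tz_l$. At stage $l$ we reveal first $y_l$ and then, one at a time, the vectors $UD^iy_j=A^iz_j$ for $i,j\le l$. If a uniformly distributed isometry, or its inverse, is evaluated at a given vector, then conditionally on the result it remains uniformly distributed between the orthogonal complements. By induction, given the earlier stages, $y_l$ is uniform on the unit sphere of $(U^tW_{l-1})^\perp$. This subspace has dimension $n'\ge n-k^2$. The vector $y_0$ is uniform on the whole sphere.

For $y$ uniform on the unit sphere of a subspace of dimension $n'$ with orthogonal projector $P$, the mean square of $(y,v)$ is at most $\|v\|^2/n'$. For symmetric $C$, the variable $(y,Cy)$ has mean $\operatorname{tr}(PC)/n'$ and variance at most $2\|C\|^2/n'$. Therefore, for $0\le i\le2k$,

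$$(z_l,A^iz_j)=(y_l,D^iy_j)\longrightarrow\begin{cases}\int t^i\,d\mu,&j=l,\\0,&j\ne l,\end{cases}$$

in probability as $n\to\infty$, uniformly over all algorithms.

For $v$ of the form (5.5), regard $\|ab-Av\|^2-\delta^2\|v\|^2$ as a quadratic form in $(a,\psi_0,\dots,\psi_k)$. Its coefficients are fixed linear combinations of the inner products above. They converge in probability to those of

$$\Gamma(a,\psi_0)+\sum_{j=1}^k\Gamma(0,\psi_j),$$

which is positive definite. Taking $a=1$, we see that with probability tending to one no vector (5.5) is acceptable. For large $n$ the probability of success, averaged over $U$, is thus at most $\eta$. It is therefore at most $\eta$ for some fixed $U$. ∎

For semidefinite matrices the count can be given exactly. In this case $Z$ is one of Akhiezer's extremal polynomials for two intervals [17].

COROLLARY. *Let $S=[0,L]$ and $0<\delta<L/2$. Let $M(\delta)$ be the mass of $[-\delta,0]$ in the equilibrium measure of $[-\delta,0]\cup[\delta,L]$. Then Theorem 5 holds with $\delta_0=L/2$, and*

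$$N(\delta)=\Big\lceil\frac1{M(\delta)}\Big\rceil-1=\frac\varpi2\sqrt{\frac L\delta}+O(1).$$

*Proof.* Theorem 4 applies for every $k$, and $\varepsilon_1=L/2$, so we may take $\delta_0=L/2$. The $k$ bands between the nodes and the band $(-\varepsilon_k,0)$ account for all the bands. Thus $F=[-\varepsilon_k,0]\cup[\varepsilon_k,L]$ and $M(\varepsilon_k)=1/(k+1)$.

Now $M(\delta)$ is the value at infinity of the bounded harmonic function equal to $1$ on $[-\delta,0]$ and $0$ on $[\delta,L]$. By the maximum principle it increases strictly with $\delta$. Hence $\varepsilon_k\le\delta$ exactly when $k+1\ge1/M(\delta)$. Finally, $\kappa=2/\sqrt L$ for $S=[0,L]$. ∎

**6. Application to constrained minimization problems.** Fix $0<q_1\le q_2$ and $\sigma>0$. Consider all problems (1.2) with

$$q_1I\le Q\le q_2I,\qquad\|B\|\le\sigma,\qquad b\ne0. \tag{6.1}$$

Nothing is assumed about the dimensions, or about the rank or smallest singular value of $B$. Put

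$$L_1=\tfrac12\Big(\sqrt{q_1^2+4\sigma^2}-q_1\Big),\qquad L_2=\tfrac12\Big(\sqrt{q_2^2+4\sigma^2}+q_2\Big),$$

$$R(t)=t(q_1-t)(t+L_1)(L_2-t),\qquad \bar t=\frac{\int_0^{q_1}tR(t)^{-1/2}\,dt}{\int_0^{q_1}R(t)^{-1/2}\,dt}.$$

THEOREM 6. *As $\delta\to0$, the largest number of steps taken by the scheme on a system (1.3) satisfying (6.1) is*

$$\frac{\varpi}{2\bar t}\sqrt{\frac{q_1L_1L_2}{\delta}}+O(1).$$

*The same holds if $B$ is required to have full row rank. If $q_1=q_2=q$, the number is $\varpi\sigma/\sqrt{q\delta}+O(1)$.*

*Proof.* Let $t\ne0$ be an eigenvalue of (1.3), with eigenvector $(u,\lambda)$. Then $u\ne0$, and eliminating $\lambda$ gives

$$t^2-qt-s^2=0,\qquad q=\frac{(u,Qu)}{\|u\|^2}\in[q_1,q_2],\quad s=\frac{\|Bu\|}{\|u\|}\in[0,\sigma]. \tag{6.2}$$

The roots of these equations fill exactly the set $S=[-L_1,0]\cup[q_1,L_2]$. The resulting inclusion for the spectrum is due to Rusten and Winther [18].

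On the gap $(0,q_1)$, the classical formula for the Green's function of a union of intervals [19] reads $g_S'(t)=(\bar t-t)/\sqrt{R(t)}$. Hence $\kappa=2\bar t/\sqrt{q_1L_1L_2}$, and Theorem 5 gives the upper bound.

For the lower bound, take the measure $\mu$ of Theorem 4 for $-S$, with $k=N(\delta)-1$, and reflect it back to $S$. By (6.2) each atom is an eigenvalue of a matrix $\left[\begin{smallmatrix}q&s\\s&0\end{smallmatrix}\right]$ with admissible $q$ and $s$. Form diagonal matrices $Q$ and $B$ from these numbers. Let $b$ be the sum of the corresponding unit eigenvectors, weighted by the square roots of the masses. Then

$$\|ab-A\psi(A)b\|^2-\delta^2\|\psi(A)b\|^2=\Gamma(a,\psi),$$

so $K_k$ contains no acceptable vector. This form stays positive definite when any zero diagonal entries of $B$ are replaced by small positive ones.

If $q_1=q_2=q$, then $R$ is symmetric about $q/2$, so $\bar t=q/2$. Also $L_1L_2=\sigma^2$, which gives the last statement. ∎

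Two remarks concern the meaning of this result. The first is that the computed vector solves a neighboring minimization problem. Partition the symmetric perturbation $\Delta$ of §1 as in (1.3). If $\delta<q_1$, then $Q+\Delta_{11}$ is positive definite. The computed $u$ is therefore the exact minimizer of (1.2), with multiplier $\lambda$, for the data $Q+\Delta_{11}$, $B+\Delta_{21}$, $c$ and $d-\Delta_{22}\lambda$. The matrices change by at most $\delta$, and $d$ changes by at most $\delta\|\lambda\|$.

The second concerns optimality. Theorem 6 is sharp for every method whose $k$th iterate lies in $K_k$. The lower bound for arbitrary algorithms, Theorem 5(d), refers to the whole class of symmetric matrices with spectrum in $S$. It does not exclude faster methods that exploit the partition (1.3), for example by preconditioning its blocks separately.
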